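# Conditioning on Coordinates Competes with Conditioning on Hidden Gaussian Variables: A Volume-Sampling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakhar, Kurri, Chillara, and Prabhakaran (2026) showed that Szász's and Fischer's bounds on the determinant of a covariance matrix become tighter when one conditions on some coordinates of the underlying Gaussian vector. One could instead condition on hidden variables, and a single hidden variable can turn an arbitrarily loose bound into an equality. We ask how much is lost by allowing only coordinates.

We show that the loss is bounded independently of the matrix. Let $X\in\mathbb R^n$ and $Z\in\mathbb R^r$ be jointly Gaussian with $\mathrm{Cov}(X|Z)$ nonsingular, and let $q\ge r$ and $k\le n-q$. For some set of $q$ coordinates, the logarithmic gap in the conditional Szász inequality of order $k$ exceeds the gap in Hadamard's inequality given $Z$ by at most an explicit constant, no larger than $r(n-q)/(q+1-r)$. The constant is optimal for $r=1$ and asymptotically optimal in two regimes with general $r$. We also bound the best conditional Szász gap in terms of the eigenvalues. For every spectrum of bounded condition number, this bound is attained up to $O(\sqrt n)$. Finally, we prove a comparison for Fischer's inequality whose constant does not depend on the block sizes.

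## I. Introduction

For a Gaussian vector $X=(X_1,\dots,X_n)$ with covariance matrix $K$, the differential entropies of subvectors are, up to normalization, the logarithms of the principal minors of $K$. Dembo, Cover, and Thomas [1] used this fact to derive determinantal inequalities from entropy inequalities. For example, Szász's inequality follows from Han's [2], and Ky Fan's inequality [3] follows from conditional subadditivity. Jakhar *et al.* [4] proved that conditioning on a set $Q$ of coordinates strengthens Han's inequality and partition subadditivity for every submodular function, and deduced conditional forms of Szász's and Fischer's inequalities. They take $Q$ as given and determine when the improvement is strict.

Conditioning need not be restricted to coordinates. If $Z$ is jointly Gaussian with $X$ and $\mathrm{Cov}(X|Z)$ is nonsingular, then
$$h(X)\le I(X;Z)+\sum_{i=1}^n h(X_i|Z).\tag{1}$$
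Hidden variables can be very effective. For $K=I+tJ$, where $J$ is the all-ones matrix, Hadamard's inequality becomes arbitrarily loose as $t\to\infty$, whereas one scalar $Z$ makes (1) an equality. There is a continuum of choices of $Z$ and only finitely many sets $Q$. *Can conditioning on coordinates always come close to conditioning on the best hidden variables?*

To our knowledge, this comparison has not been made, although three lines of work are close to it. Liu and Willsky [5] give algorithms for fitting Gaussian models with either observed or hidden conditioning variables. The chain-rule argument behind the pinning lemma [6], [7] shows that $q$ coordinates match (1) up to an additive term $nI(X;Z)/(q+1)$, but $I(X;Z)$ is unbounded even for scalar $Z$. Closest in method is column subset selection by volume sampling, due to Deshpande *et al.* [8] and sharpened by Guruswami and Sinop [9]. It controls the trace of a Schur complement, and Remark 4 explains what it yields for our question.

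We prove the following results.

- We give a rule for choosing the conditioning set in the conditional Han bound of an arbitrary set function (Theorem 2). For determinants, it bounds the best conditional Szász gap by a function of the eigenvalues. This bound is tight up to $O(\sqrt n)$ for every spectrum of bounded condition number (Theorem 3).
- For $q\ge r$, we show that the conditional Szász gap with $q$ suitable coordinates is at most the Hadamard gap given any $r$ hidden Gaussian variables, plus an explicit constant (Theorem 4). The constant is optimal for $r=1$ and asymptotically optimal in two further regimes (Theorem 5). This yields a comparison with factor models in relative entropy (Proposition 2).
- We prove an analogue for Fischer's inequality in which one conditions on $q\ge r$ whole blocks. Its constant is larger but independent of the block sizes (Theorem 6).

## II. Preliminaries

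*Notation:* We write $[1:n]=\{1,\dots,n\}$. Matrices are real, $|K|$ is the determinant of $K$, and $K(S,T)$ is the submatrix with rows $S$ and columns $T$. We put $K(S)=K(S,S)$ and $|K(\emptyset)|=1$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $c$ denotes an absolute constant that may change from line to line. Except in connection with Fischer's inequality, $Q\subseteq[1:n]$ has $q$ elements, $P=Q^{\mathrm c}$, $p=n-q$, and $1\le k\le p$.

For a set function $f:2^{[1:n]}\to\mathbb R$, the conditional Han bound is
$$b_k(f,Q)=f(Q)+\frac1{\binom{p-1}{k-1}}\sum_{S\subseteq P:\,|S|=k}\big(f(S\cup Q)-f(Q)\big).$$
For a positive definite $K$, let $f_K(S)=\ln|K(S)|$. The gaps in the conditional Szász inequality, and in the conditional Fischer inequality for a partition $\mathcal P$ of $[1:n]$, are
$$\Delta_k(K,Q)=b_k(f_K,Q)-\ln|K|,$$
$$\Delta_{\mathcal P}(K,Q)=\ln\frac{|K(Q)|}{|K|}+\sum_{S\in\mathcal P}\ln\frac{|K(S\cup Q)|}{|K(Q)|}.$$
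We omit $Q$ when it is empty. Thus $\Delta_1(K)$, $\Delta_k(K)$, $\Delta_{\mathcal P}(K)$, and $\Delta_1(K,Q)$ are the gaps in the inequalities of Hadamard, Szász, Fischer, and Ky Fan. All gaps are invariant under $K\mapsto\Gamma K\Gamma$ for positive diagonal $\Gamma$.

**Theorem 1** ([4, Theorems 4, 6, and 8]). *If $f$ is submodular and $f(\emptyset)=0$, then $f([1:n])\le b_k(f,Q)\le b_k(f,\emptyset)$. For positive definite $K$,*
$$0\le\Delta_k(K,Q)\le\Delta_k(K),\qquad 0\le\Delta_{\mathcal P}(K,Q)\le\Delta_{\mathcal P}(K).$$

**Definition 1.** Let $r\ge1$. A positive definite matrix $\Sigma$ is an *$r$-conditioning* of $K$ if $K-\Sigma$ is positive semidefinite of rank at most $r$.

These are exactly the nonsingular matrices $\mathrm{Cov}(X|Z)$ with $Z\in\mathbb R^r$ jointly Gaussian with $X\sim\mathcal N(0,K)$. The slack in (1) is then $\frac12\Delta_1(\Sigma)$.

For $\lambda\in(0,\infty)^n$, let $a_j(\lambda)=\binom nj^{-1}\sum_{|S|=j}\prod_{i\in S}\lambda_i$. If $\lambda$ is the spectrum of $K$, then $a_j(\lambda)$ is the arithmetic mean of the principal minors of order $j$ [10]. Newton's inequalities [11] state that $a_j/a_{j-1}$ is nonincreasing in $j$. Hence
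$$N_{q,k}(\lambda)=\ln a_q+\frac pk\ln\frac{a_{q+k}}{a_q}-\ln a_n$$
is nonincreasing in $k$, and
$$0\le N_{q,k}(\lambda)\le n\ln a_1-\ln a_n.\tag{2}$$

## III. Choosing the Conditioning Set

The conditional Han bound extrapolates linearly from sets of sizes $q$ and $q+k$ to size $n$. The following theorem finds a set $Q$ that does at least as well as the same extrapolation of the log-averages of $e^f$.

**Theorem 2.** *Let $f:2^{[1:n]}\to\mathbb R$ be arbitrary, and put $a_j=\binom nj^{-1}\sum_{|S|=j}e^{f(S)}$. If $Q$ is drawn among the $q$-element sets with probability proportional to $e^{f(Q)}$, then*
$$\mathbb E\,b_k(f,Q)\le\ln a_q+\frac pk\ln\frac{a_{q+k}}{a_q}.\tag{3}$$
*Equality holds if $f(S)$ depends only on $|S|$.*

**Remark 1.** This sampling rule biases $f(Q)$ upwards, so that $\mathbb Ef(Q)\ge\ln a_q$. Therefore (3) does not follow by applying Jensen's inequality to the two terms of $b_k$. The proof, in Appendix A, cancels the bias by applying a Han-type inequality to the random set $P$ itself.

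For $f=f_K$, the rule is the volume sampling of [8].

**Theorem 3.** *Let $\lambda\in(0,\infty)^n$ and $\kappa=\max_i\lambda_i/\min_i\lambda_i$.*

*(i) If a positive definite $K$ has spectrum $\lambda$ and $Q$ is drawn with probability proportional to $|K(Q)|$, then $\mathbb E\,\Delta_k(K,Q)\le N_{q,k}(\lambda)$.*

*(ii) If $n\ge3$, some positive definite $K$ with spectrum $\lambda$ satisfies*
$$\min_{|Q|=q}\Delta_k(K,Q)\ge N_{q,k}(\lambda)-c\kappa^4\sqrt n.$$

Appendix B contains the proof.

**Remark 2.** The quantity $N_{q,1}(\lambda)$ is the gap in the "last-slope" bound $|K|\le a_q(a_{q+1}/a_q)^{p}$ of Sao [12, Theorem 7.1]. By (i), the best Ky Fan bound, which uses minors of the same two orders, is never worse.

## IV. Coordinates versus Hidden Variables for Matrix Determinants

For $1\le r\le q$, define
$$\Psi(n,q,k,r)=\frac pk\ln\binom{q+k}r-\frac{p-k}k\ln\binom qr-\ln\binom nr.$$
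In terms of the decreasing sequence $\gamma_j=\ln\frac{j+1}{j+1-r}$,
$$\Psi(n,q,k,r)=\frac pk\sum_{j=q}^{q+k-1}\gamma_j-\sum_{j=q}^{n-1}\gamma_j\ \le\ \frac{rp}{q+1-r}.\tag{4}$$

**Theorem 4.** *Let $\Sigma$ be an $r$-conditioning of the $n\times n$ matrix $K$, and let $q\ge r$. Then*
$$\min_{|Q|=q}\Delta_k(K,Q)\le\Delta_1(\Sigma)+\Psi(n,q,k,r).\tag{5}$$
*The right side also bounds $\mathbb E\,\Delta_k(K,Q)$ when $Q$ is drawn with probability proportional to $|K(Q)|/\prod_{i\in Q}\Sigma_{ii}$.*

The proof is in Appendix C.

**Remark 3.** For fixed $r$ and $k$, and $q/n\to\alpha\in(0,1)$, the constant tends to $r(\alpha^{-1}-1+\ln\alpha)$. For example, half of the coordinates match any one hidden variable up to a factor tending to $e/2$ in the determinant bound.

The choice of $Q$ matters. For $K=I+t(e_1+e_2)(e_1+e_2)^{\mathsf T}$, the gap $\Delta_1(K,Q)$ is unbounded in $t$ whenever $Q$ misses $\{1,2\}$. Our sampling rule uses the diagonal of $\Sigma$, and we do not address finding $Q$ efficiently without it.

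**Remark 4.** The proof of [9, Lemma 3.1] gives a set $Q$ for which the mean diagonal entry of the Schur complement of $K(Q)$ is at most $\frac{q+1}{q+1-r}$ times the mean of the $n-r$ smallest eigenvalues of $K$. After rescaling, this and the arithmetic–geometric mean inequality give (5) for $k=1$ with the larger constant $p\ln\frac{n(q+1)}{(n-r)(q+1-r)}$. For $r=1$ and $q=n/2$, that constant tends to $3/2$, while $\Psi\to1-\ln2\approx0.307$. The ratio of the two is unbounded as $p/n\to0$.

Let $\Psi^*(n,q,k,r)\in[0,\infty]$ be the smallest constant that can replace $\Psi$ in (5) for all $K$ and $\Sigma$. This definition also makes sense for $q<r$.

**Theorem 5.**

*(i) If $r=1\le q$, then $\Psi^*=\Psi$.*

*(ii) If $q<r$ and $k<p$, then $\Psi^*=\infty$.*

*(iii) If $k=1$ and $r$ divides $n$ and $q$, then $\Psi^*/\Psi\to1$ as $\min(p,q)/r\to\infty$.*

*(iv) If $q-r\ge\delta n$ with $\delta>0$, then $\Psi^*\ge\Psi-c\delta^{-1}n^{17/18}$. In particular, $\Psi^*/\Psi\to1$ as $n\to\infty$ if $r$, $q-r$, and $p-k$ are all at least $\delta n$ for a fixed $\delta$.*

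Appendix D contains the proof. We do not determine $\Psi^*$ exactly for general $r\ge2$.

**Example 1.** The matrix in [4, Example 1] is $A=\mathrm{diag}(1,2,3,4)+J$, with $|A|=74$. It has the $1$-conditioning $\Sigma=\mathrm{diag}(1,2,3,4)$, for which $\Delta_1(\Sigma)=0$. For $q=1$ and $k=2$, Theorem 4 guarantees a bound of at most $74\cdot3^{3/2}/4\approx96.13$, which is already below Szász's bound $97.32$. The sampling weights are $2,\frac32,\frac43,\frac54$. The most likely set, $Q=\{1\}$, gives
$$|A|\le(17\cdot22\cdot31/2)^{1/2}\approx76.14,$$
compared with $82.58$ for the set $Q=\{4\}$ used in [4].

With $k-1$ further coordinates, the Hadamard gap of $\Sigma$ can be replaced by its Szász gap.

**Proposition 1.** *If $\Sigma$ is an $r$-conditioning of $K$ and $q\ge r+k-1$, then*
$$\min_{|Q|=q}\Delta_k(K,Q)\le\Delta_k(\Sigma)+\Psi(n-k+1,q-k+1,k,r).$$

**Remark 5.** The hypothesis $q\ge r$ would not suffice here. For $q=r=1$, $n=4k$, and $k$ large, the difference $\min_Q\Delta_k(K,Q)-\Delta_k(\Sigma)$ is unbounded.

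Ky Fan's gap also measures an approximation error. Let $\widehat K_Q$ be the covariance matrix of the Gaussian law that keeps the law of $X_Q$ and of each $X_i$ given $X_Q$, but makes the $X_i$, $i\in P$, conditionally independent. This is the fully independent conditional approximation used for Gaussian processes [13]. Writing $D(K\|K')$ for the relative entropy between centered Gaussians, we have $D(K\|\widehat K_Q)=\frac12\Delta_1(K,Q)$.

**Proposition 2.** *Let $K$ be positive definite and $1\le r\le q<n$. For every factor model $\widetilde K=\Gamma+LL^{\mathsf T}$, with $\Gamma$ positive diagonal and $L\in\mathbb R^{n\times r}$,*
$$\min_{|Q|=q}D(K\|\widehat K_Q)\le D(K\|\widetilde K)+\tfrac12\Psi(n,q,1,r).$$

Both propositions and Remark 5 are proved in Appendix E. We turn to Fischer's inequality.

**Theorem 6.** *Let $\Sigma$ be an $r$-conditioning of $K$, let $\mathcal P$ be a partition of $[1:n]$ into $m$ blocks, and let $r\le q<m$. Among the unions of $q$ blocks, let $Q$ maximize $|K(Q)|/\prod_{S\in\mathcal P,\,S\subseteq Q}|\Sigma(S)|$. Then*
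$$\Delta_{\mathcal P}(K,Q)\le\Delta_{\mathcal P}(\Sigma)+2(m-q)\ln\frac{q+1}{q+1-r}.$$

The proof is in Appendix F.

**Remark 6.** Apply Theorem 5(iii) to singleton blocks, with $r$ dividing $m$ and $q$. It shows that this constant is within a factor $2+o(1)$ of the best one when $q/r\to\infty$ and $m/q\to\infty$. We do not know whether the factor $2$ can be removed.

## Appendix A: Proof of Theorem 2

Let $u_j$ be the uniform distribution on the $j$-element subsets of $[1:n]$. The following lemma is the uniform-matroid case of the entropy contraction in [14]. We include a short proof.

**Lemma 1.** *Let $P$ be a random $p$-element subset of $[1:n]$ with law $\nu$, and let $\nu'$ be the law of a uniformly chosen $(p-k)$-element subset of $P$. Then $D(\nu'\|u_{p-k})\le\frac{p-k}pD(\nu\|u_p)$.*

*Proof.* List $P$ in uniformly random order as $Y_1,\dots,Y_p$. The relative entropy of the law of $\{Y_1,\dots,Y_j\}$ from $u_j$ is
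$$d_j=\ln\frac{n!}{(n-j)!}-H(Y_{[1:j]}).$$
By exchangeability, for $0\le j\le p-2$,
$$d_{j+2}-2d_{j+1}+d_j=I(Y_{j+1};Y_{j+2}|Y_{[1:j]})-\ln\frac{n-j}{n-j-1}.$$
Given $Y_{[1:j]}$, the variables $Y_{j+1}$ and $Y_{j+2}$ have the same law on $n-j$ points and are always distinct. Two independent samples from that law are distinct with probability at most $1-1/(n-j)$. By data processing, the mutual information is at least $\ln\frac{n-j}{n-j-1}$. Thus $(d_j)$ is convex with $d_0=0$, which gives $d_{p-k}\le\frac{p-k}pd_p$. ∎

Let $\mu$ be the law of $Q$. Let $S$ be a uniformly chosen $k$-element subset of $P$, and let $\mu'$ be the law of $Q\cup S$. Since $\binom pk=\frac pk\binom{p-1}{k-1}$,
$$\mathbb E\,b_k(f,Q)=\frac pk\,\mathbb Ef(Q\cup S)-\frac{p-k}k\,\mathbb Ef(Q).$$
The definition of $\mu$ and the Gibbs variational principle give, respectively,
$$\mathbb Ef(Q)=\ln a_q+D(\mu\|u_q),\qquad \mathbb Ef(Q\cup S)\le\ln a_{q+k}+D(\mu'\|u_{q+k}).$$
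Passing to complements, Lemma 1 yields $pD(\mu'\|u_{q+k})\le(p-k)D(\mu\|u_q)$. The relative entropy terms therefore contribute at most zero, which proves (3). If $f(S)$ depends only on $|S|$, then $f(S)=\ln a_{|S|}$ and equality holds. ∎

## Appendix B: Proof of Theorem 3

Part (i) is Theorem 2 applied to $f_K$.

For (ii), scale so that $\lambda\in[1,\kappa]^n$. Let $K=U\,\mathrm{diag}(\lambda)\,U^{\mathsf T}$, where $U$ is Haar distributed on $SO(n)$. We use the following consequence of the logarithmic Sobolev inequality on $SO(n)$, $n\ge3$ [15, Chapter 5]. Suppose that the derivative of a smooth function $F$ along every curve $s\mapsto e^{s\Omega}U$, with $\Omega$ skew-symmetric and $\|\Omega\|_F=1$, is at most $\ell$ in absolute value. Then
$$\ln\mathbb E\,e^{t(F-\mathbb EF)}\le ct^2\ell^2/n\qquad(t\in\mathbb R).\tag{6}$$

*Derivative bounds.* Along such a curve, $\|\dot K\|_F=\|\Omega K-K\Omega\|_F\le2\kappa$. Fix $Q$, order the columns as $(P,Q)$, and put $T=[\,I,\ -K(P,Q)K(Q)^{-1}]$. The Schur complement of $K(Q)$ is $M=TKT^{\mathsf T}$, and $\dot M=T\dot KT^{\mathsf T}$.

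Since $M^{-1}$ is a principal submatrix of $K^{-1}$, we have $I\preceq M\preceq\kappa I$. Also $TT^{\mathsf T}\preceq M$, because $K\succeq I$. Hence $\|\dot M\|_F\le2\kappa^2$.

For $k$-element sets $S\subseteq P$, put
$$V=\ln|K(Q)|,\qquad W_S=\ln|M(S)|,\qquad \beta_Q=b_k(f_K,Q)=V+\frac pk\operatorname{avg}_SW_S.$$
Then $|\dot V|\le2\kappa\sqrt n$ and $|\dot W_S|\le\sqrt k\,\|\dot M(S)\|_F\le2\kappa^2\sqrt k$. Each entry of $\dot M$ occurs in at most a fraction $k/p$ of the matrices $\dot M(S)$. By Cauchy–Schwarz,
$$|\dot\beta_Q|\le|\dot V|+\sqrt p\,\|\dot M\|_F\le4\kappa^2\sqrt n.$$

*The mean of $\beta_Q$.* Haar measure is invariant under signed permutation matrices of determinant one, so the law of a principal minor depends only on its order. Fix $S$ and write $W=W_S$. Then
$$\mathbb Ee^V=a_q,\qquad \mathbb Ee^{V+W}=a_{q+k},\qquad \mathbb E\beta_Q=\mathbb EV+\frac pk\mathbb EW.$$
Let $V_0=V-\mathbb EV$, $W_0=W-\mathbb EW$, and $\Lambda(t)=\ln\mathbb Ee^{tV_0}$. By (6), $0\le\Lambda(t)\le c\kappa^2t^2$. With $\theta=\frac12\sqrt{k/n}$, Hölder's inequality and (6) give
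$$\ln\mathbb Ee^{V_0+W_0}\le(1-2\theta)\Lambda(1)+\theta\Lambda(2)+\theta\ln\mathbb Ee^{W_0/\theta}\le\Lambda(1)+c\kappa^4\sqrt{k/n}.$$
Thus $\mathbb EW\ge\ln(a_{q+k}/a_q)-c\kappa^4\sqrt{k/n}$. Also $\mathbb EV=\ln a_q-\Lambda(1)$. It follows that
$$\mathbb E\beta_Q-\ln a_n\ge N_{q,k}(\lambda)-c\kappa^4\sqrt n.$$

*Minimizing over $Q$.* There are at most $2^n$ sets $Q$, so (6) gives, for every $t>0$,
$$\mathbb E\max_Q(\mathbb E\beta_Q-\beta_Q)\le\frac{n\ln2+c\kappa^4t^2}t.$$
At $t=\sqrt n/\kappa^2$, this is at most $c\kappa^2\sqrt n$. Hence $\mathbb E\min_Q\Delta_k(K,Q)\ge N_{q,k}(\lambda)-c\kappa^4\sqrt n$, and some $U$ has the required property. ∎

## Appendix C: Proof of Theorem 4

We first bound the contribution of the largest eigenvalue to $N_{q,k}$.

**Lemma 2.** *Let $0<\lambda_1\le\dots\le\lambda_n$, $\lambda^-=(\lambda_1,\dots,\lambda_{n-1})$, and $q\ge1$. Then*
$$N_{q,k}(\lambda)\le N_{q-1,k}(\lambda^-)+\Psi(n,q,k,1).$$

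*Proof.* The value of $p$ is the same on both sides. If $k=p$, all three terms vanish, so assume $q+k\le n-1$.

Write $a_j^-=a_j(\lambda^-)$ and $x_j=a_j^-/(\lambda_na_{j-1}^-)$. Since $\lambda_n$ is the largest entry, Newton's inequalities give $1\ge x_1\ge\dots\ge x_{n-1}$. For $1\le j\le n-1$, the identity $a_j=\frac jn\lambda_na_{j-1}^-+\frac{n-j}na_j^-$ can be written as
$$\ln a_j=\ln\frac{j\lambda_n}n+\ln a_{j-1}^-+(n-j)g_j,\qquad g_j=\int_0^{x_j}\frac{ds}{j(1-s)+ns}.$$
Both the upper limit and the integrand are nonincreasing in $j$, so $g_{q+k}\le g_q$. Substituting, and using $a_n=\lambda_na_{n-1}^-$, we obtain
$$N_{q,k}(\lambda)=N_{q-1,k}(\lambda^-)+\Psi(n,q,k,1)+\frac{p(p-k)}k(g_{q+k}-g_q).$$
The last term is at most zero. ∎

Rescale $K$ and $\Sigma$ by the same diagonal matrix so that $\Sigma_{ii}=1$ for all $i$. The sampling rule becomes that of Theorem 3(i), and $\Delta_1(\Sigma)=-\ln|\Sigma|$. Let $\lambda$ and $\sigma$ be the spectra of $K$ and $\Sigma$ in increasing order, and put $\lambda'=(\lambda_1,\dots,\lambda_{n-r})$.

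We have $\sum_{s=0}^{r-1}\Psi(n-s,q-s,k,1)=\Psi(n,q,k,r)$, because the terms $\ln r!$ in the definition of $\Psi$ cancel. Theorem 3(i) and $r$ applications of Lemma 2 therefore give
$$\mathbb E\,\Delta_k(K,Q)\le N_{q-r,k}(\lambda')+\Psi(n,q,k,r).\tag{7}$$

Let $\phi(x)=x-1-\ln x$. This function is nonnegative, decreasing on $(0,1]$, and increasing on $[1,\infty)$. By (2) and $\ln a_1\le a_1-1$,
$$N_{q-r,k}(\lambda')\le\sum_{i=1}^{n-r}\phi(\lambda_i).\tag{8}$$

Since $K-\Sigma$ is positive semidefinite of rank at most $r$, Weyl's inequalities [10] give $\sigma_i\le\lambda_i\le\sigma_{i+r}$ for $i\le n-r$. If $\lambda_i\le1$, then $\phi(\lambda_i)\le\phi(\sigma_i)$. Otherwise $\phi(\lambda_i)\le\phi(\sigma_{i+r})$. The indices of the first kind form an initial segment, so no index of $\sigma$ is used twice. As $\operatorname{tr}\Sigma=n$,
$$\sum_{i=1}^{n-r}\phi(\lambda_i)\le\sum_{i=1}^n\phi(\sigma_i)=-\ln|\Sigma|.\tag{9}$$
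Combining (7)–(9) proves the theorem. ∎

## Appendix D: Proof of Theorem 5

Theorem 4 gives $\Psi^*\le\Psi$ for $q\ge r$. All the lower bounds use $\Sigma=I$, for which $\Delta_1(\Sigma)=0$. The matrices in (i) and (iii) are the standard hard instances for column subset selection [9], [16].

*(i)* For $K=I+tJ$, we have $|K(S)|=1+t|S|$. Hence $\Delta_k(K,Q)\to\Psi(n,q,k,1)$ as $t\to\infty$, for every $Q$.

*(ii)* Let $K=I+tLL^{\mathsf T}$, where $L$ is an $n\times(q+1)$ Vandermonde matrix with distinct nodes. Then $\ln|K(S)|=\min(|S|,q+1)\ln t+O(1)$. For every $Q$, this gives $\Delta_k(K,Q)=(p/k-1)\ln t+O(1)\to\infty$.

For the remaining parts, we use the identity
$$\gamma_j-\gamma_{j+1}=\ln\Big(1+\frac r{(j+1-r)(j+2)}\Big).\tag{10}$$

*(iii)* Write $n=rm$ and $q=rb$, and let $K$ be the direct sum of $r$ copies of the $m\times m$ matrix $I+tJ$. If $Q$ has $b_s$ elements in block $s$, then $\Delta_1(K,Q)\to\sum_s\psi(b_s)$ as $t\to\infty$. Here $\psi(0)=\infty$ and
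$$\psi(i)=\sum_{j=i}^{m-1}(w_i-w_j),\qquad w_j=\ln(1+1/j),\qquad 1\le i\le m.$$
The differences $\psi(i)-\psi(i+1)=(m-i-1)(w_i-w_{i+1})$ are nonincreasing, so $\psi$ is convex. Consequently
$$\Psi^*\ge r\psi(b)=r\Psi(m,b,1,1).$$
When $\min(p,q)/r\to\infty$, (4) and (10) give
$$\Psi(n,q,1,r)=\sum_{j=q}^{n-2}(n-1-j)(\gamma_j-\gamma_{j+1})=(1+o(1))\,r\int_q^n\frac{n-x}{x^2}\,dx.$$
The integral depends only on $n/q=m/b$. The same estimate applies to $\Psi(m,b,1,1)$, which proves (iii).

*(iv)* Abbreviate $\Psi_k=\Psi(n,q,k,r)$. Let $\lambda$ consist of $r$ entries equal to $\kappa>1$ and $n-r$ entries equal to $1$. The identity matrix is an $r$-conditioning of every positive definite $K$ with this spectrum. The hypotheses force $n\ge3$, so Theorem 3(ii) gives
$$\Psi^*\ge N_{q,k}(\lambda)-c\kappa^4\sqrt n.\tag{11}$$

For $j\ge q$,
$$a_j=\binom nj^{-1}\sum_{i=0}^r\binom ri\binom{n-r}{j-r+i}\kappa^{r-i},\qquad \binom{n-r}{j-r+i}\le\delta^{-i}\binom{n-r}{j-r}.$$
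Comparing the sum with its $i=0$ term gives
$$\ln a_j=\ln\frac{\kappa^r\binom jr}{\binom nr}+\eta_j,\qquad 0\le\eta_j\le\frac n{\delta\kappa},\qquad \eta_n=0.$$
Thus $N_{q,k'}(\lambda)\ge\Psi_{k'}-n^2/(k'\delta\kappa)$ for every $k'\in[1:p]$.

Choose $k'=\max\{k,\min(p,\lceil n/\sqrt\kappa\rceil)\}$. Either $k'\ge n/\sqrt\kappa$, or $k'=p$ and $N_{q,k'}=\Psi_{k'}=0$. In both cases,
$$N_{q,k}(\lambda)\ge N_{q,k'}(\lambda)\ge\Psi_{k'}-\frac n{\delta\sqrt\kappa}.$$
By (10), $\gamma_j-\gamma_{j+1}\le1/(\delta n)$ for $j\ge q$. If $k'>k$, then (4) yields
$$\Psi_k-\Psi_{k'}\le p(\gamma_q-\gamma_{q+k'-1})\le\frac{k'-1}\delta\le\frac n{\delta\sqrt\kappa}.$$
Hence $N_{q,k}(\lambda)\ge\Psi_k-2n/(\delta\sqrt\kappa)$. Taking $\kappa=n^{1/9}$ in (11) proves the stated bound.

Finally, (10) gives $\gamma_j-\gamma_{j+1}\ge\ln(1+r/n^2)$ for $q\le j\le n-2$. By (4), $\Psi_k\ge\frac12p(p-k)\ln(1+r/n^2)$. This is at least a constant multiple of $\delta^3n$ when $r$ and $p-k$ are at least $\delta n$, which proves the last assertion. ∎

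## Appendix E: Proofs of Propositions 1 and 2 and Details of Remark 5

*Proposition 1.* Let $F_j$ be the average of $\ln|\Sigma(S)|$ over the $j$-element sets $S$. Han's inequality [2] gives $F_{k-1}\ge\frac{k-1}kF_k$. The average of $\Delta_1(\Sigma,Q_1)$ over the $(k-1)$-element sets $Q_1$ is therefore
$$F_k+(n-k)(F_k-F_{k-1})-F_n\le\frac nkF_k-F_n=\Delta_k(\Sigma).$$
Fix $Q_1$ with $\Delta_1(\Sigma,Q_1)\le\Delta_k(\Sigma)$.

Let $K'$ and $\Sigma'$ be the Schur complements of $K(Q_1)$ in $K$ and of $\Sigma(Q_1)$ in $\Sigma$. They are the covariance matrices of $X_{Q_1^{\mathrm c}}$ given $X_{Q_1}$ and given $(X_{Q_1},Z)$, so $\Sigma'$ is an $r$-conditioning of $K'$. Moreover, $\Delta_1(\Sigma')=\Delta_1(\Sigma,Q_1)$ and $\Delta_k(K',Q_2)=\Delta_k(K,Q_1\cup Q_2)$. Apply Theorem 4 to $K'$ and $\Sigma'$ with $|Q_2|=q-k+1$. ∎

*Remark 5.* Let $n=2m=4k$, and group the indices into the pairs $\{2i-1,2i\}$. With $v_i=e_{2i-1}-e_{2i}$, put
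$$\Sigma=\epsilon I+\sum_{i=1}^mv_iv_i^{\mathsf T},\qquad K=\Sigma+J.$$
Let $\omega(S)$ be the number of pairs contained in $S$. At $\epsilon=0$, the nullities of $\Sigma(S)$ and $K(S)$ are $\omega(S)$ and $\max(\omega(S)-1,0)$.

By symmetry, we may take $Q=\{1\}$. Let $\rho$ be the probability that $\omega(S\cup\{1\})\ge1$ for a uniformly random $k$-element set $S\subseteq[2:n]$. Averaging the nullities shows that, as $\epsilon\to0$,
$$\frac{\Delta_k(\Sigma)}{\ln(1/\epsilon)}\to m-\frac{m(k-1)}{n-1},\qquad \frac{\Delta_k(K,\{1\})}{\ln(1/\epsilon)}\to m-2-\frac{k-1}2+\frac{n-1}k\rho.$$
The second limit exceeds the first by at least $\frac{n-1}k\rho-2$. This is positive for large $k$, because $\rho\to1$. ∎

*Proposition 2.* Let $\tilde\pi$ be the joint law under which $Z\sim\mathcal N(0,I_r)$ and $X|Z\sim\mathcal N(LZ,\Gamma)$. Let $\pi$ be the law with $X\sim\mathcal N(0,K)$ and $\pi_{Z|X}=\tilde\pi_{Z|X}$. This law is a nondegenerate Gaussian, so $\Sigma=\mathrm{Cov}_\pi(X|Z)$ is an $r$-conditioning of $K$. By the chain rule,
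$$D(K\|\widetilde K)=D(\pi\|\tilde\pi)\ge\mathbb E_\pi D(\pi_{X|Z}\|\tilde\pi_{X|Z})\ge\tfrac12\Delta_1(\Sigma).$$
The last step holds because $\tilde\pi_{X|Z}$ is a product law, and the closest product law to $\pi_{X|Z}$ is the product of its marginals. Now apply Theorem 4 with $k=1$. ∎

## Appendix F: Proof of Theorem 6

When $Q$ is a union of blocks, both gaps and the selection rule are invariant under a common block-diagonal congruence. We may therefore assume that $\Sigma(S)=I$ for every $S\in\mathcal P$. Then $\Delta_{\mathcal P}(\Sigma)=-\ln|\Sigma|$, and $Q$ maximizes $|K(Q)|$. Monotonicity of Schur complements and Fischer's inequality give
$$\frac{|K|}{|K(Q)|}\ge\frac{|\Sigma|}{|\Sigma(Q)|}\ge|\Sigma|.$$
It remains to show that each of the $m-q$ blocks $S$ outside $Q$ satisfies
$$\frac{|K(Q)|}{|K(S\cup Q)|}\ge\Big(1-\frac r{q+1}\Big)^2.\tag{12}$$

Put $R=S\cup Q$ and $\Theta=K(R)^{-1}$. For each of the $q+1$ blocks $S'\subseteq R$, Jacobi's identity gives $|\Theta(S')|=|K(R\setminus S')|/|K(R)|$. By the choice of $Q$, this is largest for $S'=S$, where it equals the left side of (12). So it suffices to find one block $S'$ with $|\Theta(S')|^{1/2}\ge1-r/(q+1)$.

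Make an orthogonal change of basis inside each block of $R$ so that every $\Theta(S')$ is diagonal. This preserves $|\Theta(S')|$ and $\Sigma(S')=I$. Let $G=\{i\in R:\Theta_{ii}<1\}$. If $G$ is empty, any block will do.

Otherwise, put $H=K(G)^{-1}$. We have $H\Sigma(G)H\preceq H\preceq\Theta(G)$. The first inequality follows from $\Sigma\preceq K$, and the second from the block inverse formula. By Cauchy–Schwarz in the inner product defined by $\Sigma(G)$, and since $\Sigma_{ii}=1$,
$$(H\Sigma(G))_{ii}\le\sqrt{(H\Sigma(G)H)_{ii}}\le\sqrt{\Theta_{ii}}\qquad(i\in G).$$
Hence
$$\sum_{i\in G}\big(1-\sqrt{\Theta_{ii}}\big)\le\operatorname{tr}\big[H^{1/2}(K(G)-\Sigma(G))H^{1/2}\big]\le r,$$
because the matrix in brackets has rank at most $r$ and eigenvalues in $[0,1]$.

Some block $S'$ contributes at most $r/(q+1)$ to this sum. For that block,
$$|\Theta(S')|^{1/2}\ge\prod_{i\in G\cap S'}\sqrt{\Theta_{ii}}\ge1-\sum_{i\in G\cap S'}\big(1-\sqrt{\Theta_{ii}}\big)\ge1-\frac r{q+1}.$$
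This proves (12) and the theorem. ∎
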